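\documentclass[preprint,12pt,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\pf}[1]{\par\bigskip\noindent{\it Proof of #1.}\ }
\newcommand{\epf}{\hfill$\Box$\par}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}
\begin{frontmatter}

\title{Exact stochastic bounds for the noise-reduction estimators of the largest eigenvalue and its contribution ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The noise-reduction (NR) estimator of the largest eigenvalue subtracts, from the first eigenvalue of the dual sample covariance matrix, the mean of the remaining ones. Ishii, Yata and Aoshima showed that it has a chi-square limit as the dimension grows, provided that the first eigenvalue dominates the rest of the spectrum. We show that this limit is an exact stochastic lower bound, for every dimension, every sample size $n\ge3$ and every spectrum. Only the first principal component score has to be normal. The other scores may have any distribution independent of it. The bound holds jointly with a reverse bound for the residual variance, and it comes from a volume inequality for rank-one perturbations of a symmetric matrix. For Gaussian data we draw three conclusions. The dominance condition is necessary for the chi-square limit. The NR upper confidence limit has the smallest possible order at every covariance matrix. The worst-case error of the upper limit for the first contribution ratio is, at the usual levels, exactly an $F$ probability.
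\end{abstract}

\end{frontmatter}

\section{Introduction}
When the dimension $d$ is much larger than the sample size $n$, the first sample eigenvalue is inflated by the variance in all the other directions. Hall et al. (2005) and Jung and Marron (2009) explained this through the geometry of high-dimension, low-sample-size (HDLSS) data: the Gram matrix of the noise is nearly a multiple of the identity. Yata and Aoshima (2012) estimated that multiple and removed it, which is the {\it noise-reduction (NR) methodology}. Ishii et al. (2014, 2016) found the chi-square limit of the NR estimator for fixed $n$, and Ishii et al. (2016) turned it into a confidence interval for the first contribution ratio. For limit theorems with $n\to\infty$, see Yata and Aoshima (2013) and Wang and Fan (2017). Recently, Nakayama (2026) obtained non-asymptotic error bounds for the NR estimators under independent sub-Gaussian scores. Like the concentration bounds of Koltchinskii and Lounici (2017), they contain unspecified constants.

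These results on the NR estimator are informative when the fluctuation of the noise is small relative to the first eigenvalue. That is hard to check from a few observations, and without it the correction may remove part of the signal. We ask whether, for some dimension, spectrum or noise distribution, the NR estimator underestimates more often than its chi-square limit predicts. The answer is no.

We use the notation of Ishii et al. (2016). Let $X=[x_1,\dots,x_n]$, $n\ge3$, have i.i.d. columns in $\mathbb R^d$ with mean $\mu$ and covariance matrix $\Sigma$. Let $\lambda_1\ge\dots\ge\lambda_d\ge0$ be the eigenvalues of $\Sigma$, with $\lambda_1>0$, and let $h_1,\dots,h_d$ be orthonormal eigenvectors. Write $x_j=\mu+\sum_s\lambda_s^{1/2}z_{sj}h_s$ and $z_s=(z_{s1},\dots,z_{sn})^T$, so that the $z_{sj}$ are the normalized principal component (PC) scores. Put $\kappa=\sum_{s\ge2}\lambda_s$ and $\delta_1=\sum_{s\ge2}\lambda_s^2$. Our assumption is the following:
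\begin{description}
\item[(A)] $z_{1j}$ is distributed as $N(0,1)$ and is independent of $(z_{2j},\dots,z_{dj})$.
\end{description}
Every Gaussian population satisfies (A). Compared with Ishii et al. (2016), we add the independence of the first score from the others. We drop the fourth-moment conditions, the gap between $\lambda_1$ and $\lambda_2$, and the spike condition
\begin{equation}
\delta_1/\lambda_1^2\to0\quad\text{as }d\to\infty.\label{spike}
\end{equation}

Let $S_D=(n-1)^{-1}(X-\overline X)^T(X-\overline X)$, where every column of $\overline X$ is the sample mean, and let $\hat\lambda_1\ge\dots\ge\hat\lambda_{n-1}$ be its $n-1$ largest eigenvalues. The NR estimators of $\lambda_1$ and $\kappa$ are
\[
\tilde\lambda_1=\hat\lambda_1-\frac{\hat\lambda_2+\dots+\hat\lambda_{n-1}}{n-2}
\quad\text{and}\quad\tilde\kappa=\tr(S_D)-\tilde\lambda_1 .
\]
Throughout, $m=n-1$, $G_m$ is the c.d.f. of $\chi^2_m$, and $\|\cdot\|$ is the Euclidean or spectral norm. Fix an $n\times m$ matrix $Q$ whose columns are orthonormal and orthogonal to $1_n=(1,\dots,1)^T$, and let $g_s=Q^Tz_s$. Then
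\begin{equation}
mQ^TS_DQ=\lambda_1g_1g_1^T+N,\quad\text{where }N=\sum_{s\ge2}\lambda_sg_sg_s^T.\label{dual}
\end{equation}
We write $N_0=N-m^{-1}\tr(N)I_m$ for the non-spherical part of the noise.

In Section 2, we compare $(\tilde\lambda_1,\tilde\kappa)$ with a pair of oracle estimators and determine when the comparison is tight. In Section 3, we give an upper confidence limit for $\lambda_1$ and prove its optimality. In Section 4, we treat the first contribution ratio. Section 5 contains a numerical illustration and discussion. The proofs are in the Appendix.

\section{Stochastic bounds for the NR estimators}
\subsection{Comparison with oracle estimators}
If the first PC scores were observed, one would estimate $\lambda_1$ by their sample variance, and $\kappa$ by the residual mean square in the regression of the data on them. With $u=g_1/\|g_1\|$, these oracle estimators are
\[
\lambda_1^\circ=\frac{\lambda_1\|g_1\|^2}{n-1}\quad\text{and}\quad
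\kappa^\circ=\frac{\tr(N)-u^TNu}{n-2}.
\]
Under (A), they are independent and unbiased, and $m\lambda_1^\circ/\lambda_1$ is distributed as $\chi_m^2$. Our main result says that the NR pair errs from the oracle pair in one direction only.

\begin{theorem}\label{main}
Assume (A). For all $d$, all $n\ge3$, all $\Sigma$ and every nondecreasing function $\theta:[0,\infty)\to[0,\infty)$,
\[
P\{\tilde\lambda_1\le\theta(\tilde\kappa)\}\le P\{\lambda_1^\circ\le\theta(\kappa^\circ)\}.
\]
In particular, for every $t>0$,
\begin{equation}
P\Big\{(n-1)\frac{\tilde\lambda_1}{\lambda_1}\le t\Big\}\le G_{n-1}(t).\label{chi}
\end{equation}
Both inequalities also hold conditionally on $N$. Equality holds in (\ref{chi}) if and only if $N_0=O$ w.p.1, as is the case when $\Sigma$ has rank one.
\end{theorem}

\begin{remark}
For $\hat\lambda_1$ in place of $\tilde\lambda_1$, (\ref{chi}) is immediate from $\hat\lambda_1\ge\lambda_1^\circ$. No such pointwise bound holds for $\tilde\lambda_1$: if $N=\lambda_1(\|g_1\|^2I_m-g_1g_1^T)$, then $\tilde\lambda_1=0$. Monotonicity theorems for increasing functions of Wishart eigenvalues (Perlman and Olkin, 1980; Matsuda, 2027) do not apply either, because $\tilde\lambda_1$ decreases in $\hat\lambda_2,\dots,\hat\lambda_m$.
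\end{remark}

\subsection{A volume inequality}
Let $A$ be a symmetric $m\times m$ matrix with $\tr(A)=0$. For $g\in\mathbb R^m$, let $K(g)$ be the mean of the $m-1$ smallest eigenvalues of $A+gg^T$, and let $L(g)$ be its largest eigenvalue minus $K(g)$. For a unit vector $w$, put $q(w)=w^TAw$ and $k(w)=-q(w)/(m-1)$. Let $\omega_m$ be the volume of the unit ball in $\mathbb R^m$. Theorem \ref{main} rests on the following result.

\begin{lemma}\label{volume}
Let $m\ge2$ and let $w$ be uniform on the unit sphere. For every bounded nondecreasing function $\Theta:\mathbb R\to[0,\infty)$,
\[
\vol\{g:L(g)\le\Theta(K(g))\}\le\omega_mE\{\Theta(k(w))^{m/2}\}.
\]
In particular, $\vol\{g:L(g)\le t\}\le\omega_mt^{m/2}$ for $t>0$, with equality only if $A=O$.
\end{lemma}

\begin{remark}
Let $m=2$ and $A=\diag(a,-a)$, and regard $g$ as a complex number. Then $L(g)=|g^2+2a|$, so $\{L\le t\}$ is bounded by a Cassini oval. The last inequality is then the quadratic case of P\'olya's area inequality for lemniscates; see Crane (2004). The set $\{L\le t\}$ need not be convex, or even connected.
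\end{remark}

Since Lemma \ref{volume} concerns Lebesgue measure, it also covers contaminated data and non-normal first scores.

\begin{proposition}\label{robust}
(i) Under (A), inequality (\ref{chi}) remains true if $\tilde\lambda_1$ is computed from $X+Y$, where $Y$ is any $d\times n$ random matrix independent of $X$.

(ii) Instead of (A), assume that $z_{1j}$ has a conditional density bounded by $c$, given $(z_{2j},\dots,z_{dj})$. Then $P(\tilde\lambda_1\le\varepsilon\lambda_1)\le(2\pi ec^2\varepsilon)^{(n-1)/2}$ for all $\varepsilon>0$.
\end{proposition}

\subsection{Necessity of the spike condition}
The equality case of Theorem \ref{main} is stable. This gives a converse to the fixed-$n$ chi-square limit in Theorem 2.1 of Ishii et al. (2016).

\begin{theorem}\label{converse}
Assume (A), and let $d\to\infty$ with $n$ fixed. The following are equivalent:
\begin{description}
\item[(i)] $P\{(n-1)\tilde\lambda_1/\lambda_1\le t\}\to G_{n-1}(t)$ for some $t>0$;
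\item[(ii)] $(n-1)\tilde\lambda_1/\lambda_1$ converges in distribution to $\chi^2_{n-1}$;
\item[(iii)] $\|N_0\|/\lambda_1=o_p(1)$.
\end{description}
For Gaussian data, each of them is equivalent to (\ref{spike}).
\end{theorem}

\section{Upper confidence limit for the largest eigenvalue}
\subsection{Validity and the size of the correction}
For $\alpha\in(0,1/2)$, let $U_\alpha=(n-1)\tilde\lambda_1/G_{n-1}^{-1}(\alpha)$. By (\ref{chi}), under (A),
\[
P(\lambda_1\le U_\alpha)\ge1-\alpha\quad\text{for all $d$, $n\ge3$ and $\Sigma$}.
\]
The same guarantee holds for the conventional limit $\hat U_\alpha$, which has $\hat\lambda_1$ in place of $\tilde\lambda_1$. We always have $U_\alpha\le\hat U_\alpha$, so the NR correction lowers the limit without any change of critical value. No larger correction can do this.

\begin{proposition}\label{maximal}
Let $\psi$ be continuous and positively homogeneous of degree one on $\{y_2\ge\dots\ge y_m\ge0\}$. Assume that $\psi(y)\ge(y_2+\dots+y_m)/(m-1)$, with strict inequality somewhere. Then, for every $t>0$, there is a Gaussian population with $d=n$ for which
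\[
P\big[(n-1)\{\hat\lambda_1-\psi(\hat\lambda_2,\dots,\hat\lambda_m)\}/\lambda_1\le t\big]>G_{n-1}(t).
\]
\end{proposition}

\subsection{Optimality at every covariance matrix}
When (\ref{spike}) fails, $U_\alpha$ may be much larger than $\lambda_1$. The next result shows that every valid limit must then be as large. Let
\[
R_n(\Sigma)=\lambda_1+\{\tr(\Sigma^2)/n\}^{1/2}.
\]

\begin{theorem}\label{optimal}
Let the data be Gaussian.

(i) $E(U_\alpha)\le C_\alpha R_n(\Sigma)$, where $C_\alpha$ depends only on $\alpha$.

(ii) Fix $d$ and $n$. Let $U$ be any statistic such that $P(\lambda_1\le U)\ge1-\alpha$ for all $d$-variate Gaussian populations. Then, at every $\Sigma$,
\[
P\{U\ge R_n(\Sigma)/9\}\ge3/4-\alpha .
\]
\end{theorem}

Thus a valid limit designed for one particular $\Sigma$ can improve on $U_\alpha$ there only by a factor depending on $\alpha$. In contrast, $E(\hat\lambda_1)\ge\tr(\Sigma)/m$. For $\Sigma=I_d$ with $d\ge n$, the order of $U_\alpha$ is $(d/n)^{1/2}$, while that of $\hat U_\alpha$ is at least $d/n$.

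\begin{remark}
Let $M$ be a fixed nonzero matrix, let $\Omega$ have $m\ge2$ independent standard normal columns, and let $s_1\ge\dots\ge s_m$ be the eigenvalues of $(M\Omega)^TM\Omega$. This matrix has the form (\ref{dual}). Hence, with probability at least $1-\alpha$,
\[
\|M\|^2\le\frac1{G_m^{-1}(\alpha)}\Big(s_1-\frac{s_2+\dots+s_m}{m-1}\Big).
\]
For fixed $m$ and $\alpha$, this bound on $\|M\|$ has the order of the Schatten 4-norm of $M$. The bounds of Halko et al. (2011, Lemma 4.1) and Naumov et al. (2025) have the order of the Frobenius norm. Schatten norms can also be estimated by $U$-statistics (Kong and Valiant, 2017); what is gained here is the exact calibration.
\end{remark}

\section{Upper confidence limit for the first contribution ratio}
\subsection{General noise}
Let $\eta=\lambda_1/\tr(\Sigma)$ and, for $x>0$,
\[
\tilde\eta(x)=\frac{\tilde\lambda_1}{x\tilde\kappa+\tilde\lambda_1}.
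\]
The upper end of the interval in Theorem 2.2 of Ishii et al. (2016) is $\tilde\eta(a/m)$, where $a$ is a lower quantile of $\chi_m^2$. If $\kappa=0$, then $\tilde\eta(x)=\eta=1$ w.p.1. Otherwise, $\eta>\tilde\eta(x)$ means that $\tilde\lambda_1<x\lambda_1\tilde\kappa/\kappa$. Theorem \ref{main} with a linear $\theta$ therefore gives the following result.

\begin{corollary}\label{ratio}
Assume (A) and $\kappa>0$. For all $d$, $n\ge3$ and $x>0$,
\[
P\{\eta>\tilde\eta(x)\}\le E\{G_m(mx\kappa^\circ/\kappa)\}.
\]
\end{corollary}

\begin{remark}
Suppose that $n$ is fixed and $\delta_1+\Var(\sum_{s\ge2}\lambda_sz_{s1}^2)=o(\kappa^2)$. Then $N/\kappa\to I_m$ in probability by Chebyshev's inequality, and the bound tends to $G_m(mx)$. So the upper end of the interval of Ishii et al. (2016) is asymptotically valid under a condition that does not involve $\lambda_1$. For $n=3$ it is valid without any asymptotics, because $G_2$ is concave and $E(\kappa^\circ)=\kappa$.
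\end{remark}

\subsection{The exact worst case for Gaussian data}
Let $x_n=(n-2)(n-3)/\{n(n-1)\}$, and let $F_{\nu_1,\nu_2}$ denote an $F$ variable with $\nu_1$ and $\nu_2$ degrees of freedom.

\begin{theorem}\label{F}
Let $n\ge4$ and $0<x\le x_n$, and let $J$ be a positive integer. Then
\[
\sup P\{\eta>\tilde\eta(x)\}=P\{F_{n-1,J(n-2)}\le x\},
\]
where the supremum is over all $d$ and all Gaussian populations with $\kappa\ge J\lambda_2>0$.
\end{theorem}

Let $x(J)$ be the smaller of $x_n$ and the $\alpha$-quantile of $F_{n-1,J(n-2)}$. Since $\kappa\ge\lambda_2$ always holds, $\tilde\eta(x(1))$ is a level $1-\alpha$ upper limit for every Gaussian population. One can also let $J$ depend on $\eta$. Indeed, $\kappa\ge J_\eta\lambda_2$ for $J_\eta=\max\{1,\lfloor1/\eta\rfloor-1\}$, so that
\[
\sup\{y\in(0,1]:y\le\tilde\eta(x(J_y))\}
\]
is again a level $1-\alpha$ upper limit. As $y\to0$, the $F$ quantile used here tends to $G_m^{-1}(\alpha)/m$.

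\begin{remark}
The restriction $x\le x_n$ is mild. For $J=1$ and $n=4$, it allows all $\alpha\le5^{-3/2}\approx0.089$. Since $x_n=1-O(1/n)$, the largest allowed $\alpha$ tends to $1/2$ as $n\to\infty$.
\end{remark}

\section{Numerical illustration and discussion}
Ishii et al. (2016, Table 1) reported $\tilde\lambda_1$ and $\tilde\kappa$ for three leukemia data sets with $d=12582$. Table 1 shows the limits computed from their values, using $m\hat\lambda_1=m\tilde\lambda_1+\tilde\kappa$. Those data were standardized, so the table only illustrates the sizes involved. The NR correction lowers the limit for $\lambda_1$ by 16 to 28 percent. Replacing the chi-square quantile by the $F$ quantile, which gives validity for all Gaussian populations, raises the limit for $\eta$ by 0.02 to 0.035.

\begin{table}[htb]
{\bf Table 1.} One-sided $95\%$ upper limits, with $a=G_{n-1}^{-1}(0.05)$.
\begin{center}
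\begin{tabular}{c|cc|cc|cc}
\hline
&$\tilde\lambda_1$&$\tilde\kappa$&$\hat U_\alpha$&$U_\alpha$&$\tilde\eta(a/m)$&$\tilde\eta(x(1))$\\
\hline
ALL $(n=24)$&1256&11326&3072&2207&0.163&0.183\\
MLL $(n=20)$&2717&9865&6078&5103&0.341&0.375\\
AML $(n=28)$&1501&11081&3195&2509&0.185&0.206\\
\hline
\end{tabular}
\end{center}
\end{table}

Inequality (\ref{chi}) has no counterpart for the other tail. For Gaussian data with $\Sigma=I_d$ and fixed $n$, (\ref{coercive}) below shows that $\tilde\lambda_1/\lambda_1\to\infty$ in probability as $d\to\infty$. Thus the lower chi-square limit for $\lambda_1$ needs a condition on the spectrum, while the upper limit needs none. We do not know whether an analogue of Theorem \ref{main} holds for the NR estimators of the later eigenvalues.

\appendix
\section{}
\renewcommand{\theequation}{A.\arabic{equation}}
We use the notation of Section 2.2, and write $a_1\ge\dots\ge a_m$ for the eigenvalues of $A$. The trace of $A+gg^T$ and its Rayleigh quotient at $g\neq0$ give
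\begin{equation}
\|g\|^2=L(g)+mK(g)\quad\text{and}\quad K(g)\le k(g/\|g\|).\label{basic}
\end{equation}
Rescaling the data, we may assume $\lambda_1=1$. With $A=N_0$ and $\tau=\tr(N)/m$, (\ref{dual}) then yields
\begin{equation}
m\tilde\lambda_1=L(g_1),\quad\tilde\kappa=\tau+K(g_1),\quad m\lambda_1^\circ=\|g_1\|^2,\quad\kappa^\circ=\tau+k(u).\label{link}
\end{equation}

\pf{Lemma \ref{volume}}
If $A=O$, then $L(g)=\|g\|^2$ and $K(g)=0$, and equality holds. So let $A=\diag(a_1,\dots,a_m)$ with $a_1>0>a_m$. For $\ell>a_1$, put $B=\ell I_m-A$ and
\[
D(\ell)=\det(B)^{1/2},\qquad\rho_\ell(w)=w^TB^{-1}w,\qquad\phi(\ell,x)=\ell+\frac x{m-1}.
\]

{\it Step 1: confocal coordinates.} We use the classical family of confocal ellipsoids $\{g:g^TB^{-1}g=1\}$. For $g\ne0$, the equation $g^TB^{-1}g=1$ has at most one root $\ell>a_1$, and it has one if the first coordinate of $g$ is nonzero. This root is the largest eigenvalue of $A+gg^T$. Hence $(\ell,w)\mapsto g=B^{1/2}w$, for $\ell>a_1$ and $\|w\|=1$, is injective and its image has full measure. Since $\partial g/\partial\ell=B^{1/2}(B^{-1}w/2)$, its Jacobian is $D(\ell)\rho_\ell(w)/2$. From $\|g\|^2=\ell-q(w)$ we get
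\begin{equation}
K(g)=k(w)\quad\text{and}\quad L(g)=\phi(\ell,q(w)).\label{coord}
\end{equation}
Thus $L\le\Theta(K)$ is equivalent to $\ell\le\ell^*(q(w))$, where
\[
\ell^*(x)=\Theta\Big(-\frac x{m-1}\Big)-\frac x{m-1}
\]
is decreasing in $x$. Write $q=q(w)$, and let $1_\ell$ be the indicator of $\{\ell\le\ell^*(q)\}$. The sphere has area $m\omega_m$, so the volume $V$ to be bounded satisfies
\begin{equation}
\frac V{\omega_m}=\int_{a_1}^\infty\frac m2D(\ell)E\{\rho_\ell(w)1_\ell\}\,d\ell.\label{V}
\end{equation}
The compression of $B$ to $w^\perp$ is positive definite. Its determinant is $\det(B)\,w^TB^{-1}w$ and its trace is $(m-1)\phi(\ell,q)$. Hence $\phi(\ell,x)>0$ for $x\in[a_m,a_1]$, and the arithmetic-geometric mean inequality gives
\begin{equation}
D(\ell)^2\rho_\ell(w)\le\phi(\ell,q(w))^{m-1}.\label{amgm}
\end{equation}
Applied to $B$ itself, the same inequality gives $D(\ell)<\ell^{m/2}=\phi(\ell,0)^{m/2}$.

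{\it Step 2: replacing $\rho_\ell$ by an affine function of $q$.} Let $r_\ell(x)=b_\ell+c_\ell x$, where $b_\ell=m^{-1}\sum_i(\ell-a_i)^{-1}$ and $c_\ell>0$ is determined by $r_\ell(a_m)=(\ell-a_m)^{-1}$. Note that $D'=(m/2)Db_\ell$. For $p\in[0,1]$, take a unit vector $w$ with $w_i^2=(1-p)/m$ for $i<m$ and $w_m^2=p+(1-p)/m$. It has $q(w)=pa_m$ and $\rho_\ell(w)=r_\ell(pa_m)$. So (\ref{amgm}) implies
\begin{equation}
D(\ell)^2r_\ell(x)\le\phi(\ell,x)^{m-1}\quad\text{for }a_m\le x\le0.\label{amgm2}
\end{equation}
We claim that
\begin{equation}
E\{\rho_\ell(w)1_\ell\}\le E\{r_\ell(q)1_\ell\}\quad\text{and}\quad E(q1_\ell)\le0.\label{cheb}
\end{equation}
Let $\pi_i=E(w_i^21_\ell)$. For $i<j$, let $w'$ be $w$ with coordinates $i$ and $j$ exchanged. Then $q(w)-q(w')=(a_i-a_j)(w_i^2-w_j^2)$. As $1_\ell$ is a nonincreasing function of $q$,
\[
2(\pi_i-\pi_j)=E[(w_i^2-w_j^2)\{1_\ell(w)-1_\ell(w')\}]\le0 .
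\]
Suppose that $e_1,\dots,e_m$ sum to zero and that, for some $j$, $e_i>0$ for $i<j$ and $e_i\le0$ for $i\ge j$. Then $\sum_ie_i\pi_i=\sum_ie_i(\pi_i-\pi_j)\le0$. The choice $e_i=a_i$ gives the second part of (\ref{cheb}). For the first part, take $e_i=(\ell-a_i)^{-1}-r_\ell(a_i)$. These numbers sum to zero. They have the required signs because $x\mapsto(\ell-x)^{-1}-r_\ell(x)$ is convex on $[a_m,a_1]$ and vanishes at $a_m$.

{\it Step 3: an affine minorant of $\phi^{m/2}$.} Define
\[
\zeta(\ell)=\max\Big\{0,\ \sup_{a_m\le x<0}\frac{D(\ell)-\phi(\ell,x)^{m/2}}{|x|}\Big\},\qquad
\Psi(\ell,x)=D(\ell)+\zeta(\ell)x.
\]
The numerator is negative at $x=0$. So, for $\ell$ in a compact subset of $(a_1,\infty)$, we may restrict $x$ to a fixed compact subset of $[a_m,0)$. Hence $\zeta$ is locally Lipschitz, and when $\zeta(\ell)>0$ the supremum is attained at some $x_*<0$.

As $\ell\downarrow a_1$, we have $D(\ell)\to0$, while $\phi(\ell,x)\ge\{\ell+\phi(\ell,a_m)\}/2\ge a_1/2$ for $x\ge a_m/2$. Thus $\zeta(\ell)\le2D(\ell)/|a_m|$ for $\ell$ near $a_1$, and
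\begin{equation}
\Psi(\ell,x)\to0\quad\text{as $\ell\downarrow a_1$, uniformly in }x\in[a_m,a_1].\label{start}
\end{equation}
Next,
\begin{equation}
\Psi(\ell,x)\le\phi(\ell,x)^{m/2}\ \text{ on $[a_m,a_1]$, with strict inequality for $x\ge0$}.\label{minor}
\end{equation}
For $x<0$ this is the definition of $\zeta$. For $x\ge0$ it is clear if $\zeta(\ell)=0$. If $\zeta(\ell)>0$, the convex function $x\mapsto\phi^{m/2}-\Psi$ is zero at $x_*<0$ and positive at $0$, so it is positive for $x\ge0$.

Finally, wherever $\zeta$ is differentiable,
\begin{equation}
\zeta'(\ell)\le\frac m2D(\ell)c_\ell.\label{slope}
\end{equation}
If $\zeta(\ell)=0$, then $\zeta'(\ell)=0$ and (\ref{slope}) holds. If $\zeta(\ell)>0$, put $\phi_*=\phi(\ell,x_*)$. Then $D>\phi_*^{m/2}$, so (\ref{amgm2}) gives $Dr_\ell(x_*)\le\phi_*^{m/2-1}$. The nonnegative function $\zeta(\cdot)-\{D(\cdot)-\phi(\cdot,x_*)^{m/2}\}/|x_*|$ vanishes at $\ell$, and hence so does its derivative. Therefore
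\[
\zeta'(\ell)=\frac m2\,\frac{Db_\ell-\phi_*^{m/2-1}}{|x_*|}
\le\frac m2\,D\,\frac{b_\ell-r_\ell(x_*)}{|x_*|}=\frac m2Dc_\ell .
\]

{\it Step 4: integration.} By both parts of (\ref{cheb}) and by (\ref{slope}), for almost every $\ell$,
\[
\frac m2DE\{\rho_\ell(w)1_\ell\}\le D'E(1_\ell)+\frac m2Dc_\ell E(q1_\ell)
\le E\Big\{\frac{\partial\Psi}{\partial\ell}(\ell,q)1_\ell\Big\}.
\]
Integrate over $\ell>a_1+\varepsilon$. Fubini's theorem applies because $\ell^*(q)$ is bounded. Letting $\varepsilon\to0$ and using (\ref{V}), (\ref{start}) and (\ref{minor}), we obtain
\[
\frac V{\omega_m}\le E\big[\Psi(\ell^*(q),q)\,1\{\ell^*(q)>a_1\}\big]\le E\{\Theta(k(w))^{m/2}\},
\]
since $\phi(\ell^*(q),q)=\Theta(k(w))$. If $\Theta\equiv t>0$, the variable in square brackets is less than $t^{m/2}$ on $\{q>0\}$. This event has positive probability, so the inequality is strict.
\epf

\pf{Theorem \ref{main}}
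Condition on $N$. By (A), $g_1$ is distributed as $N_m(0,I_m)$. Let $\Theta(y)=m\theta(\max\{\tau+y,0\})$. By (\ref{link}), we must compare the standard normal measures of
\[
\mathcal C=\{g\ne0:L(g)\le\Theta(K(g))\},\qquad
\mathcal C^\circ=\{g\ne0:\|g\|^2\le\Theta(k(g/\|g\|))\}.
\]
Let $\mathcal B_R=\{g:\|g\|^2\le R\}$. Since $e^{-\|g\|^2/2}=\frac12\int_0^\infty1(g\in\mathcal B_R)e^{-R/2}dR$, it suffices to show that, for every $R>0$,
\begin{equation}
\vol(\mathcal C\cap\mathcal B_R)\le\vol(\mathcal C^\circ\cap\mathcal B_R)=\omega_mE[\min\{\Theta(k(w)),R\}^{m/2}].\label{balls}
\end{equation}
Take $g\in\mathcal C\cap\mathcal B_R$ and use (\ref{basic}).

Suppose first that $R\le\Theta(0)$. If $K(g)\le0$, then $\|g\|^2\le L(g)\le\Theta(K(g))$. If $K(g)>0$, then $\|g\|^2\le R\le\Theta(K(g))$. In both cases $g\in\mathcal C^\circ$, which gives (\ref{balls}).

Suppose next that $R>\Theta(0)$. If $K(g)\le0$, then $L(g)\le\Theta(0)<R$. If $K(g)>0$, then $L(g)<\|g\|^2\le R$. Hence $L(g)\le\min\{\Theta(K(g)),R\}$, and (\ref{balls}) follows from Lemma \ref{volume} applied to $\min\{\Theta,R\}$.

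The choice $\Theta\equiv t$ gives (\ref{chi}). If $N_0\ne O$, then (\ref{balls}) is strict for all $R>t$. If $N_0=O$, then $\mathcal C=\mathcal C^\circ$. This proves the statement on equality.
\epf

\pf{Proposition \ref{robust}}
(i) Condition on $Y$ and $z_2,\dots,z_d$. Expanding the columns of $X+Y$ in the basis $h_1,\dots,h_d$ gives $m\tilde\lambda_1=L(g)$ for a fixed matrix $A$, where $g=g_1+Q^TY^Th_1$. Among sets of a given volume, a ball centered at the conditional mean of $g$ has the largest probability. Now apply Lemma \ref{volume}.

(ii) Condition on $z_2,\dots,z_d$, and let $\varphi_j\le c$ be the conditional density of $z_{1j}$. The density of $g_1$ at $g$ is
\[
\int\prod_{j=1}^n\varphi_j\{(Qg)_j+s/\sqrt n\}\,ds\le\sqrt n\,c^m.
\]
By Lemma \ref{volume}, the probability is at most $\sqrt n\,c^m\omega_m(m\varepsilon)^{m/2}$. Stirling's bound gives $\omega_m\le(\pi m)^{-1/2}(2\pi e/m)^{m/2}$, and $n\le\pi m$.
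\epf

\pf{Theorem \ref{converse}}
Write $L_A$ for $L$. Weyl's inequality gives
\begin{equation}
|L_A(g)-\|g\|^2|\le2\|A-cI_m\|\quad\text{for every }c\in\mathbb R.\label{weyl}
\end{equation}
So (iii) implies (ii), which implies (i). Next, the largest eigenvalue of $A+gg^T$ is at least $a_1$, and $a_1\ge\|A\|/(m-1)$. Hence
\begin{equation}
L_A(g)\ge\frac{ma_1-\|g\|^2}{m-1}\ge\frac{\|A\|-\|g\|^2}{m-1}.\label{coercive}
\end{equation}
Let $\Pi(A)=P\{L_A(g_1)\le t\}$ for nonrandom traceless $A$. This function is upper semicontinuous by Fatou's lemma. It tends to zero as $\|A\|\to\infty$ by (\ref{coercive}), and $\Pi(A)<G_m(t)$ for $A\ne O$ by the proof of Theorem \ref{main}. Thus $\gamma_\varepsilon=G_m(t)-\sup_{\|A\|\ge\varepsilon}\Pi(A)$ is positive for each $\varepsilon>0$, and it does not depend on $d$. Since
\[
G_m(t)-P(m\tilde\lambda_1\le t)\ge\gamma_\varepsilon P(\|N_0\|\ge\varepsilon),
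\]
(i) implies (iii).

For Gaussian data, $E\tr\{(N-\kappa I_m)^2\}=m(m+1)\delta_1$, so (\ref{spike}) implies (iii). Conversely, the characteristic function of an off-diagonal entry of $N_0$ takes the value $\prod_{s\ge2}(1+\lambda_s^2)^{-1/2}\le(1+\delta_1)^{-1/2}$ at the point $1$. So (iii) implies (\ref{spike}).
\epf

\pf{Proposition \ref{maximal}}
Take $\Sigma=\diag(1,\varepsilon I_m)$. Then $N=\varepsilon W$, where $W$ is a standard $m\times m$ Wishart matrix with $m$ degrees of freedom. Write $m\{\hat\lambda_1-\psi(\hat\lambda_2,\dots,\hat\lambda_m)\}=\|g_1\|^2+\varepsilon\Delta_\varepsilon$. By Weyl's inequality, $|\Delta_\varepsilon|\le C\|W\|$, where $C$ depends only on $\psi$. Let $y$ be the vector of ordered eigenvalues of the compression of $W$ to $u^\perp$. For fixed $(W,u)$, first-order perturbation of the eigenvalues of $g_1g_1^T$ gives
\[
\Delta_\varepsilon\to\Delta=u^TWu-\psi(y)\quad\text{as }\varepsilon\to0,
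\]
uniformly for $\|g_1\|^2\in[t/2,2t]$. The variable $\|g_1\|^2$ is independent of $(W,u)$ and has a bounded density. By dominated convergence,
\[
\varepsilon^{-1}\{P(\|g_1\|^2+\varepsilon\Delta_\varepsilon\le t)-G_m(t)\}\to-G_m'(t)E(\Delta).
\]
Both $u^TWu$ and the mean of the entries of $y$ have expectation $m$, and $y$ has full support in the domain of $\psi$. Hence $E(\Delta)<0$, and any small enough $\varepsilon$ gives the result.
\epf

\pf{Theorem \ref{optimal}}
(i) For a unit vector $v$, $v^T(N-\kappa I_m)v$ is a centered sum of independent $\chi_1^2$ variables with weights $\lambda_s$, $s\ge2$. By Lemma 1 of Laurent and Massart (2000), its absolute value exceeds $2(\delta_1y)^{1/2}+2\lambda_2y$ with probability at most $2e^{-y}$. The sphere has a $1/4$-net of at most $9^m$ points, and $\|N-\kappa I_m\|$ is at most twice the largest of these absolute values over the net. A union bound gives $E\|N-\kappa I_m\|\le C\{(m\delta_1)^{1/2}+m\lambda_2\}$ with an absolute constant $C$. By (\ref{weyl}),
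\[
E(\tilde\lambda_1)\le\lambda_1+2C\{\lambda_2+(\delta_1/m)^{1/2}\}.
\]
The result follows because $m/G_m^{-1}(\alpha)$ is bounded in $m$.

(ii) We use a mixture of rank-one alternatives with random signs, a standard device in covariance testing (see Cai and Ma, 2013), and weight it by the spectrum. We may take $\mu=0$ and $\Sigma$ diagonal. Let $\gamma=\{64n\tr(\Sigma^2)\}^{-1/2}$, and let $v\in\mathbb R^d$ have entries $\pm(\gamma\lambda_s)^{1/2}$ with independent fair signs. Let $Z\in\mathbb R^{d\times n}$ and $\xi\in\mathbb R^n$ be standard normal, with $v$, $Z$ and $\xi$ independent.

Given $v$, the columns of $X'=\Sigma^{1/2}(Z+v\xi^T)$ are i.i.d. normal with covariance matrix $\Sigma+\Sigma^{1/2}vv^T\Sigma^{1/2}$. Its largest eigenvalue is at least $\max\{\lambda_1,\gamma\tr(\Sigma^2)\}\ge R_n(\Sigma)/9$. Hence $P\{U(X')\ge R_n(\Sigma)/9\}\ge1-\alpha$. It remains to show that the total variation distance between the laws of $Z+v\xi^T$ and $Z$ is at most $1/4$.

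Condition on $\|\xi\|$ and put $y=\|\xi\|^2/(8n)$. Let $(v',\xi')$ be a conditionally independent copy of $(v,\xi)$, and let $e$ be one coordinate of a uniform unit vector in $\mathbb R^n$. For $y<1$, the second moment of the likelihood ratio with respect to the law of $Z$ is
\begin{align*}
E\exp\{(v^Tv')(\xi^T\xi')\}&=E\prod_s\cosh(\gamma\lambda_s\|\xi\|^2e)\\
&\le E\exp(y^2ne^2/2)\le(1-y^2)^{-1/2}.
\end{align*}
The last step is Jensen's inequality, since $e^2$ times an independent $\chi_n^2$ variable is distributed as $\chi_1^2$. For $y\le1/2$ the second moment is at most $1+y^2$, so the conditional distance is at most $y/2$. It is therefore at most $2y$ for all $y$, and $E(2y)=1/4$.
\epf

\pf{Theorem \ref{F}}
Let $p_s=\lambda_s/\kappa$ for $s\ge2$. For Gaussian data, $mx\kappa^\circ/\kappa$ is distributed as $S=\sum_sp_sY_s$, where the $Y_s$ are independent gamma variables with shape $\nu=(m-1)/2\ge1$ and scale $\beta=mx/\nu$. By Corollary \ref{ratio}, the error probability is at most $H(p)=E\{G_m(S)\}$. We show that $H$ is Schur-convex on the simplex. The reduction to the location of a mode follows Bock et al. (1987) and Sz\'ekely and Bakirov (2003). By continuity, we may assume that all $p_s>0$.

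Let $f_j$ be the density of $\chi_j^2$, and let $\xi,\xi_1,\xi_2$ be independent standard exponential variables, independent of the $Y_s$. We use two identities. First, $E\{Yf(Y)\}=E(Y)Ef(Y+c\xi)$ for a gamma variable $Y$ with scale $c$. Second, $Ef(y+c\xi)-f(y)=cEf'(y+c\xi)$. They give $\partial H/\partial p_i=\nu\beta Ef_m(S+\beta p_i\xi_1)$ and, for $i\ne j$,
\[
\frac{\partial H}{\partial p_i}-\frac{\partial H}{\partial p_j}=\nu\beta^2(p_i-p_j)Ef_m'(T),\qquad T=S+\beta p_i\xi_1+\beta p_j\xi_2.
\]
Since $2f_m'=f_{m-2}-f_m$, we need $Ef_{m-2}(T)\ge Ef_m(T)$.

The variable $T$ is a sum of independent gamma variables whose shapes $\nu_l$ are at least one. Denote their scales by $c_l$. The density of $T$ is bounded and log-concave. The convolution of a log-concave density with a unimodal one is unimodal (Ibragimov, 1956). So $\varphi(y)=Ef_{m-2}(y+T)$, the density of $\chi^2_{m-2}-T$ with independent terms, is continuous and unimodal. Also, $Ef_m(T)=E\varphi(-2\xi)$.

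Suppose that $\varphi(0)<Ef_m(T)$. Then $\varphi(y)>\varphi(0)$ for some $y<0$, so $\varphi$ is nonincreasing on $[0,\infty)$. Hence
\begin{align*}
(m-2)Ef_m(T)=E\{Tf_{m-2}(T)\}&=\sum_l\nu_lc_lE\varphi(c_l\xi)\\
&\le E(T)\varphi(0)<E(T)Ef_m(T).
\end{align*}
But $E(T)\le(\nu+1)\beta=xm(m+1)/(m-1)\le m-2$, because $x\le x_n$. This contradiction proves that $H$ is Schur-convex.

If $\kappa\ge J\lambda_2$, then $p$ is majorized by $(1/J,\dots,1/J,0,\dots,0)$. At that vector $H$ equals $P\{F_{m,J(m-1)}\le x\}$, which proves the upper bound.

For the reverse inequality, take $\Sigma=\diag(1,\varepsilon I_J)$ and let $\varepsilon\to0$. The matrix $N/\kappa$ does not depend on $\varepsilon$. By (\ref{link}) and (\ref{coord}), $\tilde\kappa=\{\tr(N)-w^TNw\}/(m-1)$, where $w=(\ell I_m-N_0)^{-1/2}g_1\to u$ w.p.1. Also, $\tilde\lambda_1\to\lambda_1^\circ$. Thus $\tilde\lambda_1\kappa/\tilde\kappa\to\lambda_1^\circ\kappa/\kappa^\circ$ w.p.1, and the limit is distributed as $F_{m,J(m-1)}$.
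\epf

\begin{thebibliography}{99}

\bibitem[Bock et al.(1987)]{Bock}
Bock, M.E., Diaconis, P., Huffer, F.W., Perlman, M.D., 1987. Inequalities for linear combinations of gamma random variables. Canad. J. Statist. 15, 387--395.

\bibitem[Cai and Ma(2013)]{CaiMa}
Cai, T.T., Ma, Z., 2013. Optimal hypothesis testing for high dimensional covariance matrices. Bernoulli 19, 2359--2388.

\bibitem[Crane(2004)]{Crane}
Crane, E., 2004. The areas of polynomial images and pre-images. Bull. London Math. Soc. 36, 786--792. arXiv:math/0302189.

\bibitem[Halko et al.(2011)]{HMT}
Halko, N., Martinsson, P.-G., Tropp, J.A., 2011. Finding structure with randomness: probabilistic algorithms for constructing approximate matrix decompositions. SIAM Rev. 53, 217--288.

\bibitem[Hall et al.(2005)]{Hall}
Hall, P., Marron, J.S., Neeman, A., 2005. Geometric representation of high dimension, low sample size data. J. R. Statist. Soc. B 67, 427--444.

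\bibitem[Ibragimov(1956)]{Ibr}
Ibragimov, I.A., 1956. On the composition of unimodal distributions. Theory Probab. Appl. 1, 255--260.

\bibitem[Ishii et al.(2014)]{I14}
Ishii, A., Yata, K., Aoshima, M., 2014. Asymptotic distribution of the largest eigenvalue via geometric representations of high-dimension, low-sample-size data. Sri Lankan J. Appl. Statist., Special Issue, 81--94.

\bibitem[Ishii et al.(2016)]{I16}
Ishii, A., Yata, K., Aoshima, M., 2016. Asymptotic properties of the first principal component and equality tests of covariance matrices in high-dimension, low-sample-size context. J. Statist. Plann. Inference 170, 186--199. arXiv:1503.07302.

\bibitem[Jung and Marron(2009)]{JM}
Jung, S., Marron, J.S., 2009. PCA consistency in high dimension, low sample size context. Ann. Statist. 37, 4104--4130.

\bibitem[Koltchinskii and Lounici(2017)]{KL}
Koltchinskii, V., Lounici, K., 2017. Concentration inequalities and moment bounds for sample covariance operators. Bernoulli 23, 110--133.

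\bibitem[Kong and Valiant(2017)]{KV}
Kong, W., Valiant, G., 2017. Spectrum estimation from samples. Ann. Statist. 45, 2218--2247.

\bibitem[Laurent and Massart(2000)]{LM}
Laurent, B., Massart, P., 2000. Adaptive estimation of a quadratic functional by model selection. Ann. Statist. 28, 1302--1338.

\bibitem[Matsuda(2027)]{Mat}
Matsuda, T., 2027. Stochastic monotonicity of noncentral Wishart eigenvalues. arXiv:2612.44485.

\bibitem[Nakayama(2026)]{Nak}
Nakayama, Y., 2026. Sub-Gaussian HDLSS principal component analysis: high-probability theory and numerical evidence for NRM, CDM, and block noise reduction. arXiv:2611.29058.

\bibitem[Naumov et al.(2025)]{Nau}
Naumov, A., Rakhuba, M., Ryapolov, D., Samsonov, S., 2025. On the upper bounds for the matrix spectral norm. arXiv:2506.15660.

\bibitem[Perlman and Olkin(1980)]{PO}
Perlman, M.D., Olkin, I., 1980. Unbiasedness of invariant tests for MANOVA and other multivariate problems. Ann. Statist. 8, 1326--1341.

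\bibitem[Sz\'ekely and Bakirov(2003)]{SB}
Sz\'ekely, G.J., Bakirov, N.K., 2003. Extremal probabilities for Gaussian quadratic forms. Probab. Theory Related Fields 126, 184--202.

\bibitem[Wang and Fan(2017)]{WF}
Wang, W., Fan, J., 2017. Asymptotics of empirical eigenstructure for high dimensional spiked covariance. Ann. Statist. 45, 1342--1374.

\bibitem[Yata and Aoshima(2012)]{YA12}
Yata, K., Aoshima, M., 2012. Effective PCA for high-dimension, low-sample-size data with noise reduction via geometric representations. J. Multivariate Anal. 105, 193--215.

\bibitem[Yata and Aoshima(2013)]{YA13}
Yata, K., Aoshima, M., 2013. PCA consistency for the power spiked model in high-dimensional settings. J. Multivariate Anal. 122, 334--354.

\end{thebibliography}
\end{document}
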